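# LIMITS TO THE FINITE DESCRIPTION OF LIPSCHITZIAN MULTIFUNCTIONS

Claude

*Autonomous unpublished manuscript*

*Key words and phrases*: Lipschitz continuity, convex-valued multifunctions, selections, polyhedral approximation, constraint systems, o-minimal structures.

## 1. INTRODUCTION

Two standard ways of describing a convex set in $R^n$ that moves with a parameter $v\in R^d$ are

$$P(v)=\operatorname{co}\{g_1(v),\dots,g_r(v)\},\tag{1.1}$$

$$P(v)=\{x\mid a_j(v)\cdot x\le 1\ \text{ for } j=1,\dots,r\}.\tag{1.2}$$

By results of Rockafellar [12, corollaries 3.5 and 4.17], Lipschitzian data make (1.1) Lipschitzian and (1.2) pseudo-Lipschitzian. These results belong to a calculus that also covers nonlinear constraints, projections and other operations. We ask how nearly the implications can be reversed. Given a Lipschitzian multifunction, how many Lipschitzian functions does it take to describe it?

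Let $n\ge2$, $d\ge1$ and $V=[0,1]^d$. Let $\mathcal K$ be the space of nonempty compact convex subsets of the closed unit ball $B\subset R^n$, with the Hausdorff metric "haus". Denote by $\mathcal L$ the class of all $\Gamma:V\to\mathcal K$ that are Lipschitzian with modulus 1. Let $N(\Gamma,\varepsilon,\lambda)$ be the least $r$ for which there are functions $g_j:V\to R^n$, each Lipschitzian with modulus $\lambda$, such that (1.1) satisfies

$$\operatorname{haus}(\Gamma(v),P(v))\le\varepsilon\quad\text{for all }v\in V.\tag{1.3}$$

For constant $\Gamma$ the worst case has order $\varepsilon^{-(n-1)/2}$. This is the theorem of Bronshtein and Ivanov [6], whose counterpart for inequalities is due to Dudley [9]. Their constructions use nearest points, which depend on the set only in a Hölder manner. For variable $\Gamma$ there are exact representations by infinitely many Lipschitzian selections; see Aubin and Frankowska [3, Chapter 9] and Dentcheva [8]. Baier [4] uses such selections numerically, and assumes Lipschitz continuity in the stronger Demyanov metric to obtain uniform estimates. Agarwal, Phillips and Yu [1] show that the order $\varepsilon^{-(n-1)/2}$ is compatible with combinatorial stability under insertion and deletion of points. The general cost of requiring an approximation method to be Lipschitzian is studied by Cohen, DeVore, Petrova and Wojtaszczyk [7].

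Applying [6] on an $\varepsilon$-grid in $V$, and passing a selection through each vertex, gives the exponent $(n-1)/2+d$ for large fixed $\lambda$. We know of no earlier lower bound with exponent above $(n-1)/2$.

We prove that, for $0<\varepsilon\le1$ and $\lambda\ge\lambda_0(d,n)$, the supremum of $N(\Gamma,\varepsilon,\lambda)$ over $\mathcal L$ equals

$$N_*(\varepsilon,\lambda):=\varepsilon^{-(n-1)/2}\,\max\Big\{1,\frac1{\lambda\sqrt\varepsilon}\Big\}^{\min\{d,\,n-1\}}\tag{1.4}$$

up to factors depending only on $d$ and $n$. Thus, at fixed $\lambda$, each parameter costs a factor $\varepsilon^{-1/2}$ until the classical number of vertices has been squared. To recover the classical number one must allow moduli of order $\varepsilon^{-1/2}$.

Section 2 proves the lower bound, with a single multifunction serving for all $\varepsilon$ and $\lambda$. Section 3 proves the upper bound. It also obtains the same order for the systems (1.2), for small $\varepsilon$ and sets containing a fixed small ball about the origin.

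Section 4 turns to exact descriptions of a much more general kind. We construct a triangle, allowed to degenerate, that is Lipschitzian in one real parameter. It cannot be obtained, even locally at a certain point, by substituting finitely many Lipschitzian functions into a pseudo-Lipschitzian multifunction that is semialgebraic, or definable in any o-minimal structure.

## 2. A LOWER BOUND FOR CONVEX HULLS

Throughout Sections 2 and 3 we put

$$k=n-1,\qquad m=\min\{d,k\}.$$

Unless otherwise stated, $c$ and $C$ are positive constants that depend only on $d$ and $n$ and may change from line to line. Multiplying $\varepsilon$ and $\lambda$ by such constants changes $N_*$ by a bounded factor.

The example rests on the fact that a blunt corner can travel quickly while the set carrying it changes slowly. A vertex of bounded speed cannot follow such a corner.

THEOREM 2.1. There is a multifunction $\Gamma^*\in\mathcal L$, all of whose values contain $(4n)^{-1}B$, such that

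$$N(\Gamma^*,\varepsilon,\lambda)\ge c\,N_*(\varepsilon,\lambda)\quad\text{for all } 0<\varepsilon\le1,\ \lambda\ge1 .$$

*Proof.* Let $\psi$ be the function of period 1 with $\psi(t)=t(1-t)$ on $[0,1]$. It has modulus 1 and values in $[0,1/4]$. The function $t^2+\psi(t)$ is the piecewise linear interpolant of $t^2$ at the integers. It is therefore convex, and

$$t^2+\psi(t)\ge|t|.\tag{2.1}$$

Take $\chi:R\to[0,1]$ of modulus 1, equal to 1 on $[2,3]$ and to 0 outside $(1,4)$. With $\Theta=\{4^{-1},4^{-2},\dots\}$, define for $v\in V$ and $z\in[-1,1]^k$

$$f(v,z)=|z|^2+\sum_{\theta\in\Theta}\chi(v_1/\theta)\,\theta^2\sum_{i=1}^m\psi\Big(\frac{z_i}{\theta}-\frac{v_i}{\theta^2}\Big).$$

For each $v$ at most one $\theta$ contributes. Hence $f(v,\cdot)$ is a convex combination of two convex functions, and $0\le f\le2k$. Each term of the outer sum is nonnegative and has modulus at most $\sqrt m+m\theta/4\le2m$ in $v$. That sum equals the supremum of its terms, so $f$ has modulus $2m$ in $v$.

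It follows that

$$\Gamma_0(v)=\{(z,t)\mid z\in[-1,1]^k,\ f(v,z)\le t\le2k+2\}$$

is compact-convex-valued with modulus $2m$. Its values lie between the balls of radii 1 and $4n$ about $x_0=(0,2k+1)$. Set $\Gamma^*=(4n)^{-1}(\Gamma_0-x_0)$. By scaling, it is enough to prove the lower bound for $\Gamma_0$ when $0<\varepsilon\le4n$ and $\lambda\ge1$.

Suppose that $g_1,\dots,g_r$ have modulus $\lambda$ and satisfy (1.3) for $\Gamma_0$. Write $Z_j(v)$ for the first $k$ coordinates of $g_j(v)$. Split vectors in $R^k$ as $y=(y',y'')\in R^m\times R^{k-m}$. Choose $\theta\in\Theta$ with

$$\frac1{8\lambda}<\theta\le\frac1{2\lambda},$$

and associate with $y\in[0,1]^k$ the parameter

$$v(y)=\theta\,(2+y_1,\dots,2+y_m,0,\dots,0)\in V.$$

Since $2/\theta$ is an integer,

$$f(v(y),z)=|z|^2+\theta^2\sum_{i\le m}\psi\big((z_i-y_i)/\theta\big).$$

The affine function $\ell(z,t)=t-2y\cdot z+|y|^2$ has modulus at most $2\sqrt n$ and vanishes at the point $(y,|y|^2)$ of $\Gamma_0(v(y))$. By (2.1) and $\psi\ge0$,

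$$\ell(z,t)\ge\max\{\theta|z'-y'|,\ |z-y|^2\}\quad\text{on }\Gamma_0(v(y)).\tag{2.2}$$

By (1.3), some $j$ has $\ell(g_j(v(y)))\le2\sqrt n\,\varepsilon$. Again by (1.3), this point $g_j(v(y))$ is within $\varepsilon$ of a point of $\Gamma_0(v(y))$, at which $\ell\le4\sqrt n\,\varepsilon$. With $\delta=\min\{\lambda\varepsilon,\sqrt\varepsilon\}$, we deduce from (2.2) that

$$|Z_j(v(y))'-y'|\le C\delta,\qquad |Z_j(v(y))''-y''|\le C\sqrt\varepsilon .\tag{2.3}$$

Thus the closed sets $E_j=\{y\in[0,1]^k\mid (2.3)\text{ holds}\}$ cover $[0,1]^k$.

For $y,\tilde y\in E_j$ we have

$$|Z_j(v(y))-Z_j(v(\tilde y))|\le\lambda\theta|y'-\tilde y'|\le\tfrac12|y'-\tilde y'|.$$

The first inequality in (2.3) now gives $|y'-\tilde y'|\le C\delta$, and the second then gives $|y''-\tilde y''|\le C\sqrt\varepsilon$. Therefore

$$\operatorname{vol}E_j\le C\delta^m\varepsilon^{(k-m)/2}=C/N_*(\varepsilon,\lambda).$$

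Summing over $j$ proves the theorem. ∎

*Remark* 2.2. The functions $g_j$ in theorem 2.1 need not be selections, and they may be chosen with full knowledge of $\Gamma^*$, $\varepsilon$ and $\lambda$.

## 3. CONSTRUCTIONS THAT ATTAIN THE BOUND

For a nonempty compact convex set $K$, let $h_K$ be its support function and $\pi_K$ its nearest point mapping, which has modulus 1. We shall use the identity

$$\operatorname{haus}(K,\tilde K)=\max_{|u|=1}|h_K(u)-h_{\tilde K}(u)|.$$

Fix a smooth function $\varphi\ge0$ with support in $B$ and integral 1. For $\mu\ge1$ define

$$\Pi_\mu(K,p)=\int\pi_K\big(p+\mu^{-1}\operatorname{dist}(K,p)\,w\big)\,\varphi(w)\,dw.$$

Lipschitzian substitutes for $\pi_K$ are well known (cf. [3, Chapter 9] and [8]). The parameter $\mu$ lets us trade stability for closeness to $\pi_K$.

LEMMA 3.1. One has $\Pi_\mu(K,p)\in K$, with $\Pi_\mu(K,p)=p$ when $p\in K$. Moreover, for a constant $C$ depending only on $n$,

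$$|\Pi_\mu(K,p)-\Pi_\mu(\tilde K,\tilde p)|\le2|p-\tilde p|+C\mu\operatorname{haus}(K,\tilde K).$$

*Proof.* The first two assertions are immediate. The average $A(K,p,s)=\int\pi_K(p+sw)\varphi(w)\,dw$ has modulus 1 in $p$ and in $s$, which gives the estimate in $p$.

Now fix $p$ and let $\eta=\operatorname{haus}(K,\tilde K)$. We may assume that $\delta:=\operatorname{dist}(K,p)\ge\operatorname{dist}(\tilde K,p)$ and $\delta>0$. For $s=\delta/\mu$ we have $|A(\tilde K,p,s)-\Pi_\mu(\tilde K,p)|\le\eta$. The function

$$q=\tfrac12\big[\operatorname{dist}(\tilde K,\cdot)^2-\operatorname{dist}(K,\cdot)^2\big]$$

has gradient $\pi_K-\pi_{\tilde K}$, and $|q|\le2\delta\eta$ on $p+sB$. Integration by parts yields

$$|A(K,p,s)-A(\tilde K,p,s)|=\frac1s\Big|\int q(p+sw)\nabla\varphi(w)\,dw\Big|\le2\mu\eta\int|\nabla\varphi|.\qquad∎$$

When there are many parameters, an optimal construction can be carried out on $\mathcal K$ itself.

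THEOREM 3.2. There are constants $C$ and $\lambda_0$, depending only on $n$, with the following property. For $0<\varepsilon\le1$ and $\lambda\ge\lambda_0$ there exist

$$r\le C\max\{\varepsilon^{-k/2},(\lambda\varepsilon)^{-k}\}$$

mappings $G_j:\mathcal K\to R^n$ of modulus $\lambda$ such that, for every $K\in\mathcal K$,

$$G_j(K)\in K,\qquad\operatorname{haus}\big(K,\operatorname{co}\{G_1(K),\dots,G_r(K)\}\big)\le\varepsilon.$$

*Proof.* For $0<\eta\le1$ and $1\le\mu\le\eta^{-1/2}$ we construct at most $C(\mu\eta)^{-k}$ mappings with modulus $C_1\mu$ and error $C_1\eta$, where $C_1=C_1(n)\ge1$. The theorem follows on taking $\lambda_0=C_1$, $\eta=\varepsilon/C_1$ and $\mu=\min\{\lambda/C_1,\eta^{-1/2}\}$.

Put $\rho=\mu^2\eta\le1$ and $\delta=\mu\eta\le1$. Let $e$ be one of the $2n$ signed coordinate vectors, and write $q'$ for the orthogonal projection of $q$ on $e^\perp$. For $y\in e^\perp$ set

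$$p_e(K,y)=y+\max_{q\in K+\rho B}\big\{e\cdot q-\sqrt n\,|q'-y|\big\}\,e .$$

This has modulus $1+\sqrt n$ in each of $K$ and $y$. Our mappings are $K\mapsto\Pi_\mu(K,p_e(K,y))$, where $y$ runs through a $\delta$-net of $2B\cap e^\perp$ with at most $C\delta^{-k}$ points. By lemma 3.1 they are selections of modulus $C\mu$.

Given $K$ and a unit vector $u$, choose $e$ with $u\cdot e\ge1/\sqrt n$ and $x\in K$ with $u\cdot x=h_K(u)$. Let $q_0=x+\rho u$. Every $q\in K+\rho B$ has $u\cdot(q-q_0)\le0$, and hence $e\cdot(q-q_0)\le\sqrt n|q'-q_0'|$. Thus $p_e(K,q_0')=q_0$.

Consequently some $y$ in the net gives a point $p=p_e(K,y)$ within $C\delta$ of $q_0$, and $\mu^{-1}\operatorname{dist}(K,p)\le C\delta$. So $\Pi_\mu(K,p)$ is an average of points $\tilde x=\pi_K(\tilde p)$ with $|\tilde p-q_0|\le C\delta$. Each of these satisfies $(\tilde p-\tilde x)\cdot(x-\tilde x)\le0$, whence

$$\rho\,u\cdot(x-\tilde x)\le|q_0-\tilde p|\,|x-\tilde x|-|x-\tilde x|^2\le\tfrac14|q_0-\tilde p|^2\le C\delta^2=C\rho\eta.$$

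Therefore $u\cdot\Pi_\mu(K,p)\ge h_K(u)-C\eta$. ∎

By composition, theorem 3.2 applies to multifunctions of modulus 1 from any metric space into $\mathcal K$, the generality mentioned in [12, remark 2.6]. Its order is optimal by theorem 2.1 with $d=k$.

For $d<k$ we must exploit the small number of parameters. Recall that the $\eta$-subdifferential of a convex function $g$ is

$$\partial_\eta g(\xi)=\{y\mid g(\zeta)\ge g(\xi)+y\cdot(\zeta-\xi)-\eta\ \text{ for all }\zeta\}.$$

The next lemma says that few essentially different $\eta$-subdifferentials can be small. It adapts the covering technique of Ewald, Larman and Rogers [10] and Bárány and Larman [5]. The use of a volume product to count small caps is due to Arya, da Fonseca and Mount [2].

LEMMA 3.3. Let $g$ be convex and continuous on the closed ball $D\subset R^k$ of radius $b$ about 0, and $+\infty$ outside $D$. For every $\eta>0$ there are finitely many points $\xi_j\in\frac12D$ such that the sets $S_j=\partial_\eta g(\xi_j)$ have these properties:

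(a) for every $\xi\in\frac12D$, some $S_j$ is contained in $\partial_{3\eta}g(\xi)$;

(b) $\sum_j(\operatorname{vol}S_j)^{-1}\le C(b/\eta)^k$.

*Proof.* For $\xi\in\operatorname{int}D$ let

$$M(\xi)=\{w\mid g(\xi+w)+g(\xi-w)-2g(\xi)\le\eta\}.$$

This is a compact symmetric convex neighborhood of 0, and $\xi+M(\xi)\subset D$. Choose $y_0\in\partial g(\xi)$ and put $g_0(w)=g(\xi+w)-g(\xi)-y_0\cdot w$. Then $g_0\ge0$ everywhere, and $g_0\le\eta$ on $M(\xi)$. We establish three facts.

First, if $w,z\in\frac12M(\xi)$, then $g_0(w+z)+g_0(w-z)-2g_0(w)\le2\eta$. By convexity in $z$ this gives $z/2\in M(\xi+w)$. Hence $M(\xi)\subset4M(\xi+w)$. If $w\in\frac18M(\xi)$, it follows that $-w\in\frac12M(\xi+w)$, and the roles of the two points can be exchanged. Thus

$$\tfrac14M(\xi)\subset M(\xi+w)\subset4M(\xi)\quad\text{for }w\in\tfrac18M(\xi).\tag{3.1}$$

Second, let $w\in M(\xi)$ and $y\in\partial_\eta g(\xi)$. From $g(\xi-w)\ge g(\xi)-y\cdot w-\eta$ we get $g(\xi+w)\le g(\xi)+y\cdot w+2\eta$. Therefore

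$$\partial_\eta g(\xi)\subset\partial_{3\eta}g(\xi+w)\quad\text{for }w\in M(\xi).\tag{3.2}$$

Third, the support function of the compact convex set $S=\partial_\eta g(\xi)$ is given by [11, Section 23]

$$h_S(w)-y_0\cdot w=\inf_{t>0}\frac{g_0(tw)+\eta}{t}\ge0.$$

If $w\notin M(\xi)$, then $g_0(w)>\eta/2$ after a possible change of sign of $w$. The quotient is at least $\eta$ for $t\le1$ and at least $g_0(w)$ for $t\ge1$. Hence $h_S(w)+h_S(-w)\ge\eta/2$ for all $w\notin M(\xi)$. This implies $S-S\supset\frac\eta2M(\xi)^\circ$, where $\circ$ denotes the polar.

We use the Rogers–Shephard bound $\operatorname{vol}(S-S)\le4^k\operatorname{vol}S$ and Mahler's bound $\operatorname{vol}M\operatorname{vol}M^\circ\ge c(k)>0$ for symmetric convex bodies (see [13, Chapter 10]). They give

$$\operatorname{vol}\partial_\eta g(\xi)\cdot\operatorname{vol}M(\xi)\ge c\eta^k.\tag{3.3}$$

Now take a maximal family of points $\xi_j\in\frac12D$ for which the sets $\xi_j+\frac1{32}M(\xi_j)$ are disjoint. It is finite, because by uniform continuity of $g$ the sets $M(\xi)$, $\xi\in\frac12D$, contain a common ball. The disjoint sets lie in $D$, so (3.3) gives (b).

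For any $\xi\in\frac12D$, the set $\xi+\frac1{32}M(\xi)$ meets some $\xi_j+\frac1{32}M(\xi_j)$, say at $\zeta$. By (3.1), $M(\xi)\subset4M(\zeta)\subset16M(\xi_j)$. Hence $\xi-\xi_j\in\frac{17}{32}M(\xi_j)$, and (3.2) gives (a). ∎

The construction will be made on a grid. When $1/\eta$ is an integer, divide $V$ into closed cubes of side $\eta$, called *cells*, and let $W$ be the set of their centers. A *partial selection* of $\Gamma$ is a function $\gamma$ on a subset of $W$ with $\gamma(a)\in\Gamma(a)$.

LEMMA 3.4. Let $\Gamma\in\mathcal L$ have a partial selection $\gamma$ of modulus $L\ge1$. There are at most $2^d$ selections of $\Gamma$ on $V$, of modulus $CL$, such that for each $a$ in the domain of $\gamma$ one of them stays within $C\eta$ of $\gamma(a)$ on the whole cell of $a$.

*Proof.* Give the cells $2^d$ colors according to the parities of their indices. Distinct cells of one color are at least $\eta$ apart. For a fixed color, the function equal to $\gamma(a)$ on the cell of $a$ therefore has modulus $(1+\sqrt d)L$ on its domain. Extend it coordinatewise to a function $\tilde\gamma$ on $V$ of modulus $CL$. Lemma 3.1 shows that $v\mapsto\Pi_1(\Gamma(v),\tilde\gamma(v))$ has the required properties, since $\Pi_1(\Gamma(a),\gamma(a))=\gamma(a)$. ∎

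THEOREM 3.5. There is a constant $\lambda_0=\lambda_0(d,n)$ such that

$$N(\Gamma,\varepsilon,\lambda)\le C\,N_*(\varepsilon,\lambda)\quad\text{for all }\Gamma\in\mathcal L,\ 0<\varepsilon\le1,\ \lambda\ge\lambda_0.$$

The functions $g_j$ can be taken to be selections of $\Gamma$.

*Proof.* For $d\ge k$ this follows from theorem 3.2. Assume $d<k$. Let $\eta$ and $\sigma$ be integer powers of 2 with $\eta\le\sigma^2$ and $\sigma\le1/(10d)$. Put

$$T=\sigma^2/\eta,\qquad\rho=5d\sigma\le\tfrac12.$$

We shall construct at most

$$C\sigma^{-k}T^{(k+d)/2}=C\eta^{-k/2}(\sigma/\sqrt\eta)^d\tag{3.4}$$

selections with modulus $C_1/\sigma$ and error $C_1\eta$, where $C_1=C_1(d,n)\ge1$.

This suffices. Take $\lambda_0=20dC_1$. Let $\eta$ be the largest power of 2 not exceeding $\min\{\varepsilon/C_1,(20d)^{-2}\}$, and let $\sigma$ be the least power of 2 not below $\max\{C_1/\lambda,\sqrt\eta\}$. These values are allowed, and (3.4) is then at most $CN_*(\varepsilon,\lambda)$.

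*Step 1: localization.* Let $K,\tilde K\in\mathcal K$, $|p|=2$, $x=\pi_K(p)$ and $\tilde x=\pi_{\tilde K}(p)$. Both $(p-x)\cdot(\tilde x-x)$ and $(p-\tilde x)\cdot(x-\tilde x)$ are at most $3\operatorname{haus}(K,\tilde K)$. Adding them gives the familiar estimate

$$|\pi_K(p)-\pi_{\tilde K}(p)|^2\le6\operatorname{haus}(K,\tilde K).\tag{3.5}$$

Divide $V$ into cubes $Q$ of side $\sigma^2$, called *blocks*, with centers $v_Q$. Each block contains $T^d$ points of $W$. Take a $\sigma$-net $\Sigma$ of the sphere $|p|=2$ with at most $C\sigma^{-k}$ points. For $p\in\Sigma$ set

$$z_{p,Q}=\pi_{\Gamma(v_Q)}(p),\qquad e_{p,Q}=\frac{p-z_{p,Q}}{|p-z_{p,Q}|}.$$

Let $v\in Q$ and $|u|=1$, and let $x$ maximize $u\cdot x$ over $\Gamma(v)$. There is a $\tau\ge1$ such that $q=x+\tau u$ has norm 2, and then $\pi_{\Gamma(v)}(q)=x$. Choose $p\in\Sigma$ within $\sigma$ of $q$. By (3.5),

$$|x-z_{p,Q}|\le\sigma+(6\sqrt d)^{1/2}\sigma\le4d\sigma.$$

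The vectors $q-x$ and $p-z_{p,Q}$ thus differ by at most $\rho$. Both have length at least 1, so $|u-e_{p,Q}|\le\rho$. For every $v\in Q$ and unit vector $u$ we have therefore found $p\in\Sigma$ such that the maximizer $x$ and the vector $u$ satisfy

$$x\in z_{p,Q}+\rho B,\qquad u=t(e_{p,Q}+\xi),\quad\tfrac12\le t\le1,\quad\xi\perp e_{p,Q},\quad|\xi|\le2\rho.\tag{3.6}$$

*Step 2: one block and one point of the net.* Fix $p$ and $Q$. Use orthonormal coordinates $x=(x',x_n)\in R^k\times R$ in which $z_{p,Q}=0$ and $e_{p,Q}=(0,1)$. Consider those $v\in W\cap Q$ for which

$$K_v=\Gamma(v)\cap\rho B$$

is nonempty. Call $\xi\in R^k$ *admissible for* $v$ if $|\xi|\le2\rho$ and $h_{K_v}(\xi,1)=h_{\Gamma(v)}(\xi,1)$. The vector $\xi$ in (3.6) is admissible.

Define $g_v(\xi)=h_{K_v}(\xi,1)$ for $|\xi|\le4\rho$, and $g_v(\xi)=+\infty$ otherwise. By the minimax theorem, its conjugate is

$$g_v^*(y)=\min_{x\in K_v}\{4\rho|y-x'|-x_n\}.$$

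Let $x_v(y)$ be a minimizer. If $|\xi|\le2\rho$ and $y\in\partial_\delta g_v(\xi)$, then for $x=x_v(y)$

$$\delta\ge g_v(\xi)+g_v^*(y)-\xi\cdot y=\big[g_v(\xi)-(\xi,1)\cdot x\big]+\big[4\rho|y-x'|-\xi\cdot(y-x')\big].$$

The first bracket is nonnegative and the second is at least $2\rho|y-x'|$. Hence

$$(\xi,1)\cdot x_v(y)\ge g_v(\xi)-\delta,\qquad|y-x_v(y)'|\le\delta/(2\rho).\tag{3.7}$$

Apply lemma 3.3 to each $g_v$, obtaining sets $S_{v,j}$. By (3.7) and $\eta\le\rho^2$, they lie in the ball of radius $2\rho$ about 0 in $R^k$. Let $\alpha_{v,j}$ be the fraction of the volume of this ball occupied by $S_{v,j}$. Part (b) of the lemma gives

$$\sum_{v,j}\frac1{\alpha_{v,j}}\le CT^d(\rho^2/\eta)^k\le CT^{k+d}.$$

Choose $s=\lceil T^{(k+d)/2}\rceil$ independent uniform points in the ball. They all miss $S_{v,j}$ with probability $(1-\alpha_{v,j})^s\le1/(s\alpha_{v,j})$. Some outcome therefore misses at most $CT^{k+d}/s\le Cs$ of the sets. Adding one point from each missed set, we obtain a set $Y$ of at most $Cs$ points that meets every $S_{v,j}$.

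For $y\in Y$ define $\gamma_y(v)=x_v(y)$ at those $v$ for which $y\in\partial_{3\eta}g_v(\xi)$ for some admissible $\xi$. By (3.7), such a pair $(v,\xi)$ satisfies

$$(\xi,1)\cdot\gamma_y(v)\ge h_{\Gamma(v)}(\xi,1)-3\eta.\tag{3.8}$$

By lemma 3.3(a), every admissible pair satisfies (3.8) for some $y\in Y$.

Each $\gamma_y$ has modulus $C/\sigma$. Indeed, let $x=\gamma_y(v)$ and $\tilde x=\gamma_y(\tilde v)$ with $v\ne\tilde v$. By (3.7), $|x'-\tilde x'|\le3\eta/\rho$. By (3.8), the bound $|\xi|\le1$ and the Lipschitz continuity of $\Gamma$,

$$\tilde x_n-x_n\le|x'-\tilde x'|+\sqrt2\,|v-\tilde v|+3\eta.$$

The same holds with the two points exchanged, and $|v-\tilde v|\ge\eta$.

*Step 3: joining the blocks.* For each $(p,Q)$, number the partial selections from step 2, adding empty ones so that all lists have the same length, at most $Cs$. Color the blocks by parities. For a fixed $p$, color and index $i$, unite the $i$th partial selections of all blocks of that color, expressed in the original coordinates.

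If $v\in Q$ and $\tilde v\in\tilde Q$ belong to distinct blocks of this color, then $|v-\tilde v|\ge\sigma^2$ and $|v_Q-v_{\tilde Q}|\le C|v-\tilde v|$. By (3.5), the values at $v$ and $\tilde v$ differ by at most

$$2\rho+|z_{p,Q}-z_{p,\tilde Q}|\le C|v-\tilde v|^{1/2}\le(C/\sigma)|v-\tilde v|.$$

We thus have at most $C\sigma^{-k}s$ partial selections of modulus $C/\sigma$. By (3.6) and (3.8), for every $a\in W$ and unit vector $u$ one of them satisfies $u\cdot\gamma(a)\ge h_{\Gamma(a)}(u)-3\eta$.

Apply lemma 3.4 to each. The resulting selections have modulus $C/\sigma$, and their number is bounded as in (3.4). For every $v\in V$ and unit vector $u$, one of them satisfies $u\cdot g(v)\ge h_{\Gamma(v)}(u)-C\eta$. ∎

COROLLARY 3.6. Fix $\lambda\ge\max\{1,\lambda_0\}$. The best uniform error attainable by (1.1) with $r$ functions of modulus $\lambda$ has, in the worst case over $\mathcal L$, the exact order $r^{-2/(n-1+m)}$ as $r\to\infty$.

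*Proof.* For $\varepsilon\le\lambda^{-2}$ one has $N_*(\varepsilon,\lambda)=\lambda^{-m}\varepsilon^{-(k+m)/2}$. Apply theorems 2.1 and 3.5. ∎

COROLLARY 3.7. Let $N^\circ(\Gamma,\varepsilon,\lambda)$ be the least number of functions $a_j$ of modulus $\lambda$ for which (1.2) satisfies (1.3). Fix $0<\beta\le(4n)^{-2}$. For $0<\varepsilon\le\beta/4$ and $\lambda\ge\lambda_0(d,n,\beta)$,

$$cN_*(\varepsilon,\lambda)\le\sup\{N^\circ(\Gamma,\varepsilon,\lambda)\mid\Gamma\in\mathcal L,\ \Gamma(v)\supset\beta B\text{ for all }v\}\le CN_*(\varepsilon,\lambda),$$

where the constants may also depend on $\beta$.

*Proof.* If compact convex sets $K,\tilde K$ contain $bB$ and are at distance $\eta$, each is contained in $1+\eta/b$ times the other. Taking polars gives

$$\operatorname{haus}(K^\circ,\tilde K^\circ)\le b^{-2}\operatorname{haus}(K,\tilde K).\tag{3.9}$$

For $\Gamma$ as in the statement, it follows that $\beta^2\Gamma^\circ\in\mathcal L$. After scaling, theorem 3.5 supplies at most $CN_*(\varepsilon,\lambda)$ functions $a_j$ of modulus $\lambda$ whose convex hull is within $\varepsilon/4$ of $\Gamma^\circ$. Since $\Gamma(v)^\circ\supset B$, this hull contains $\frac12B$. Its polar is (1.2), and by (3.9) it is within $\varepsilon$ of $\Gamma$.

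For the lower bound let $b=(4n)^{-2}$ and $\Gamma=b(\Gamma^*)^\circ$. This belongs to $\mathcal L$, and its values contain $bB$. If (1.2) is within $\varepsilon$ of $\Gamma$, then $P(v)\supset\frac b2B$. By (3.9), the set

$$bP(v)^\circ=\operatorname{co}\{0,ba_1(v),\dots,ba_r(v)\}$$

is within $4\varepsilon/b\le1$ of $\Gamma^*(v)$. Theorem 2.1 gives $2r\ge r+1\ge cN_*(\varepsilon,\lambda)$. ∎

## 4. A MOVING TRIANGLE WITH NO TAME DESCRIPTION

The calculus of [12] permits many descriptions besides (1.1) and (1.2). One may use polynomial or semidefinite constraints, introduce auxiliary variables, and form unions. Such descriptions have the form

$$\Gamma(v)=\Phi(\omega(v)),$$

where $\omega(v)\in R^p$ lists the Lipschitzian coefficients and $\Phi$ has a semialgebraic graph. Lipschitz continuity of $\Gamma$ is then deduced from that of $\Phi$. One might hope that all Lipschitzian multifunctions whose values are polygons with boundedly many vertices arise in this way. We show that triangles already fail to do so.

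"Definable" will refer to an arbitrary o-minimal expansion of the real field, the semialgebraic sets being the basic example. We need three facts from [14]:

* Sets given by first-order formulas in definable sets are definable.
* The image of a definable mapping $R^p\to R^{p+1}$ has dimension at most $p$, and hence measure zero.
* The members of a definable family have a bounded number of connected components.

The following count is a version of Vitushkin's argument; see Yomdin and Comte [15].

LEMMA 4.1. Let $Z_h$, $h>0$, be a definable family of sets of measure zero in $R^J$. There is a constant $C$ such that, for every $h$, every $T\ge1$ and all disjoint compact intervals $I_1,\dots,I_T$, the set $Z_h$ meets at most $CT^{J-1}$ of the boxes $I_{j_1}\times\dots\times I_{j_J}$.

*Proof.* On each coordinate axis choose one number in each of the $T+1$ components of $R\setminus\bigcup I_j$. For almost every choice, no vertex of the resulting grid lies in $Z_h$. Fix such a choice. The boxes lie in distinct closed cells of the grid.

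If $Z_h$ meets a cell, take a closed face $F$ of least dimension that it meets, possibly the cell itself. Then $\dim F\ge1$, and $Z_h$ misses the relative boundary of $F$. The relative interior of $F$ therefore contains a component of $Z_h\cap\operatorname{aff}F$.

There are at most $2^J(T+1)^{J-1}$ flats $\operatorname{aff}F$ of positive dimension. The number of components of $Z_h$ in any of them is bounded independently of the flat and of $h$. Each component determines at most one such face, and each face belongs to at most $2^J$ cells. ∎

To construct the example, let $D$ be either of the sets

$$\operatorname{co}\{(0,0),(1,0)\},\qquad\operatorname{co}\{(0,0),(1,0),(0,-1)\}.$$

For $T=1,2,\dots$ put

$$s_{T,j}=4^{-T-j}\quad(j=1,\dots,T),\qquad h_T=16^{-T}T^{-T-1},$$

so that $h_T\le s_{T,j}$. Write all words of length $T$ in the letters $1,\dots,T$ one after another, obtaining a string of $T^{T+1}$ letters. Starting at $v=2^{-T}$, assign to these letters consecutive intervals of length $2h_T$. We call them the intervals of *stage* $T$. Their total length is $2\cdot16^{-T}$, so different stages do not overlap.

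On an interval of stage $T$ carrying the letter $j$, let $\tau(v)$ be the distance from $v$ to the nearer endpoint, and define

$$\Delta(v)=\operatorname{co}\big(D\cup\{(s_{T,j},\tau(v))\}\big).$$

For all other $v\in R$ put $\tau(v)=0$ and $\Delta(v)=D$.

THEOREM 4.2. The multifunction $\Delta:R\rightrightarrows R^2$ is Lipschitzian with modulus 1. For the first choice of $D$ its values have at most three vertices. For the second they have at most four vertices and contain a common disk.

In neither case do there exist a definable set $U\subset R^p$, a multifunction $\Phi:U\rightrightarrows R^2$ with definable graph, neighborhoods $V_0$ of $0\in R$ and $X$ of $0\in R^2$, a Lipschitzian function $\omega:V_0\to U$, and a constant $\kappa>0$, such that

$$\Phi(w)\cap X\subset\Phi(\tilde w)+\kappa|w-\tilde w|B\quad\text{for all }w,\tilde w\in U,\tag{4.1}$$

$$\Delta(v)\cap X=\Phi(\omega(v))\cap X\quad\text{for all }v\in V_0.\tag{4.2}$$

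*Proof.* The modulus is 1 on each interval of the construction. If $v$ and $\tilde v$ do not lie in a common interval, comparison with $D$ gives

$$\operatorname{haus}(\Delta(v),\Delta(\tilde v))\le\tau(v)+\tau(\tilde v)\le|v-\tilde v|.$$

The assertions about the values are clear.

Suppose that (4.1) and (4.2) hold. Take $\rho>0$ with $2\rho B\subset X$, and let $\delta=1/(8\kappa)$. For $w\in R^p$ and $h>0$ define

$$a(w,h)=\inf\{x_1\mid x\in\Phi(\tilde w)\cap\rho B,\ x_2\ge h,\ \tilde w\in U,\ |\tilde w-w|\le\delta h\},$$

with the value 0 if the set is empty. This function is definable.

Let $T$ be so large that the intervals of stage $T$ lie in $V_0$ and all the points $(s_{T,j},h_T)$ lie in $\rho B$. Write $h=h_T$, and let $v$ be the midpoint of an interval of stage $T$ with letter $j$. We claim that

$$a(w,h)\in I_j:=[\tfrac12s_{T,j},\,s_{T,j}]\quad\text{whenever }|w-\omega(v)|\le\delta h.\tag{4.3}$$

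Put $s=s_{T,j}$. The point $(s,h)$ belongs to $\Phi(\omega(v))\cap\rho B$, so $a(w,h)\le s$. Conversely, by (4.1), any $x$ admitted in the infimum is within $2\kappa\delta h=h/4$ of some $\tilde x\in\Phi(\omega(v))$. This point lies in $2\rho B$, and hence in $\Delta(v)$. The inequality $h\tilde x_1\ge s\tilde x_2$ holds throughout $\Delta(v)$, as one checks at the vertices. Since $\tilde x_2\ge3h/4$, we get

$$x_1\ge\tfrac34s-\tfrac14h\ge\tfrac12s.$$

This proves (4.3). The intervals $I_1,\dots,I_T$ are disjoint.

Now let $J=p+1$, and let $L$ be a modulus for $\omega$. Take a finite $\delta$-net $E$ of the ball of radius $2JL$ about 0 in $R^p$. For $b=(b_1,\dots,b_J)\in E^J$ put

$$Z_h^b=\big\{\big(a(w+hb_1,h),\dots,a(w+hb_J,h)\big)\ \big|\ w\in R^p\big\}\subset R^J.$$

These form finitely many definable families of sets of measure zero, and the families do not depend on $T$.

If $T\ge J$, every word $(j_1,\dots,j_J)$ in the letters $1,\dots,T$ occurs on $J$ consecutive intervals of stage $T$. Their midpoints $v_1,\dots,v_J$ satisfy $|\omega(v_i)-\omega(v_1)|\le2JLh$. We can therefore choose $b_i\in E$ with

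$$|\omega(v_1)+hb_i-\omega(v_i)|\le\delta h.$$

By (4.3), the set $Z_h^b$ meets $I_{j_1}\times\dots\times I_{j_J}$. Thus all $T^J$ boxes are met by the sets $Z_h^b$. Lemma 4.1 gives $T^J\le CT^{J-1}$ with $C$ independent of $T$, which is impossible for large $T$. ∎

COROLLARY 4.3. There is no representation

$$\Delta(v)=\{x\mid\exists\,y\in R^q\text{ with }F(v,x,y)\in S\}\quad\text{for all }v\text{ near }0$$

having all the following properties:

(a) $S\subset R^l$ is closed and semialgebraic, and $F$ is polynomial in $(x,y)$, of bounded degree, with coefficients Lipschitzian in $v$;

(b) the feasible pairs $(x,y)$ are uniformly bounded for $v$ near 0;

(c) whenever $F(0,0,\bar y)\in S$, the only vector $u$ in the Clarke normal cone $N_S(F(0,0,\bar y))$ with $u\nabla_{(x,y)}F(0,0,\bar y)=0$ is $u=0$.

*Proof.* Write $F(v,x,y)=\tilde F(\omega(v),x,y)$, where $\omega(v)$ lists the coefficients and $\tilde F$ is polynomial. Take $b$ strictly larger than the bound in (b), and let

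$$\Phi_0(w)=\{(x,y)\mid\tilde F(w,x,y)\in S,\ |y|\le b\}.$$

This multifunction has a closed semialgebraic graph. At each point $(\omega(0),0,\bar y)$ of the graph the constraint $|y|\le b$ is inactive. Hence (c) and [12, corollary 3.5] show that $\Phi_0$ is pseudo-Lipschitzian there.

By [12, corollary 4.6], its projection $\Phi$ on the $x$-space is pseudo-Lipschitzian at $(\omega(0),0)$. That is, (4.1) holds for a ball $U$ about $\omega(0)$ and some $X$ and $\kappa$. Since $\Phi(\omega(v))=\Delta(v)$ near 0, this contradicts theorem 4.2. ∎

*Remark* 4.4. For systems of equations and inequalities, (c) is the Mangasarian–Fromovitz condition. Theorem 4.2 also rules out an exact formula (1.1) for $\Delta$ near 0, whatever the number of functions and their moduli: take $\Phi(w_1,\dots,w_r)=\operatorname{co}\{w_1,\dots,w_r\}$.

*Remark* 4.5. The restriction on the form of $F$ cannot be dropped. Take the second choice of $D$ and an interior point $x_0$ of $D$. Let $f(v,x)$ be the gauge of $\Delta(v)-x_0$ evaluated at $x-x_0$. Then $\Delta(v)=\{x\mid f(v,x)\le1\}$, and $f$ is locally Lipschitzian by (3.9). By homogeneity, every generalized gradient $(J_v,J_x)$ at a point where $f=1$ satisfies $J_x\cdot(x-x_0)=1$. The constraint qualification of [12, theorem 3.2] therefore holds. Thus one nonsmooth constraint of the kind admitted in [12] describes a moving quadrilateral that no system as in corollary 4.3 can describe.
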